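\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}

\title{Interval Observers for Left-Invertible Systems with Neural Networks
via a Detectability Test at the Invariant Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

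\begin{document}
\maketitle

\begin{abstract}
Run-time state bounds are studied for continuous-time systems with an embedded
Lipschitz neural network. The quadratic constraint design of Wang et al.\ (2024)
needs Metzler error matrices and limits the size of the network weights. We
replace these requirements by a test at finitely many invariant zeros. Suppose
that the linear channel from the nonlinearity to the measurement is left
invertible. Suppose also that its zeros in the closed right half-plane are real,
or that it has one input and those zeros are nonresonant. Then an interval
observer with exponentially convergent, noise-robust width exists whenever every
constant linear system in the closed convex hull of the Jacobians is detectable.
If the network is the only nonlinearity, and the external input controls the
linear part and can cancel the network, the test is also necessary, for the given
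network and among all causal estimators with such a width bound. Examples show
that the test is insufficient for resonant zeros, and for two inputs with complex
zeros. The underlying design theorem also covers every plant for which the
inequalities of Wang et al.\ are feasible. For their lateral vehicle model, one
lane-offset sensor suffices for every Lipschitz steering network.
\end{abstract}

\section{Introduction}

Neural networks now close feedback loops in vehicles and other safety-critical
systems. Such loops can be examined before deployment, for instance by
semidefinite relaxation \citep{Fazlyab22,Yin22} or by interval reachability
\citep{Jafarpour23}. An offline certificate does not locate the state of a
running system, however. That task calls for a monitor which turns partial
measurements into guaranteed bounds on the state.

Interval observers are such monitors. \citet{Xiang21} built one from two
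auxiliary networks that propagate intervals through the layers, and computed its
gains by linear programming. \citet{Lan24} tightened the network interval by
online optimization. For nonlinearities with bounded Jacobians,
\citet{Khajenejad24} optimize several gains against a positive comparison system.
These designs rest on sufficient conditions. For linear plants the existence
question is settled, since every detectable system has a time-invariant interval
observer in lifted coordinates \citep{Zhu25}; that work leaves nonlinear plants
for future study.

The starting point of this paper is Theorem~2 of \citet{Wang24}. It describes the
activation functions by global quadratic constraints and obtains a practically
stable interval observer from linear matrix inequalities (LMIs). When the LMIs
are infeasible, one cannot tell whether the method or the sensors are at fault.
The same is true of circle-criterion and polytopic designs of point observers
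\citep{Arcak01,Zemouche13}. One would like simply to freeze the slopes of the
nonlinearity and check that each resulting linear system is detectable. The
corresponding assertion for stability is the Kalman conjecture, which is false
\citep{Barabanov88}. We show that for estimation the assertion is true in a large
class of systems.

The contributions are the following.
(1) For a left-invertible channel whose zeros in the closed right half-plane are
real, or which has one input and no resonance among those zeros, detectability at
all frozen slopes in a convex slope set yields a stable interval observer. Under
a controllability and matching condition, and with no other nonlinearity, this
test is also necessary for the individual network (Theorems~\ref{th:zero}
and~\ref{th:main}).
(2) The observer comes from a design theorem whose hypotheses follow from those
of \citet[Theorem~2]{Wang24}, with or without left invertibility, and which also
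admits measurement noise (Theorem~\ref{th:design} and
Proposition~\ref{pr:wang}).
(3) The result reaches plants for which no fixed norm of the error can certify
convergence, and its restrictions on the zeros cannot simply be dropped
(Proposition~\ref{pr:ex}).

Several ingredients are classical. For channels without zeros in the closed right
half-plane, point estimation goes back to unknown-input and high-gain observers
\citep{Hautus83,Saberi90}. Observing unstable zero dynamics through the input that
holds the output at zero is close to the auxiliary system of \citet{Isidori00}.
The link between observers and incremental detectability is due to
\citet{Sontag97}. Our bank of estimators borrows from supervisory observers
\citep{Chong15} and from set-valued methods that subdivide and discard
\citep{Kieffer02,Holzinger26}. What is new, to our knowledge, is the exact
reduction to frozen slopes in the presence of unstable zeros, and the existence
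criterion that follows from it.

Section~2 states the problem. Section~3 proves the test, constructs the observer
and compares it with the quadratic constraint design. Section~4 treats lateral
vehicle control, and Section~5 concludes.

\emph{Notations:} The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and
$\|x\|_Q=(x^TQx)^{1/2}$. Inequalities, absolute values, minima and maxima of
vectors and matrices are entrywise, while $\succ$ and $\succeq$ refer to
definiteness. We write $\operatorname{He}(M)=M+M^T$, and $\mathbf 1$ is the vector
of ones. A matrix is Metzler if its off-diagonal entries are nonnegative.
Differential equations hold almost everywhere.

\section{System Description and Problem Formulation}

\subsection{System Description}

We use the model of \citet{Wang24} with a noise term added to the measurement:
\begin{equation}\label{plant}
\dot x=Ax+B_\Phi\Phi(x)+f(x)+B_uu,\qquad y=Cx+v .
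\end{equation}
Here $x\in\R^n$, the function $f$ is globally Lipschitz, and $\Phi$ is the network
\[
\omega^{[0]}=x,\qquad
\omega^{[l]}=\phi^{[l]}(W^{[l]}\omega^{[l-1]}+b^{[l]})\quad(1\le l\le L),\qquad
\Phi(x)=W^{[L+1]}\omega^{[L]}+b^{[L+1]},
\]
whose scalar activations have slopes in a bounded interval $[\alpha,\beta]$. No
sign condition is placed on $\alpha$, $B_\Phi$ or $B_u$. Put $g=B_\Phi\Phi+f$.

\begin{Assumption}\label{as:data}
The signals $u$ and $v$ are measurable. Known vectors $\ul x_0,\ol x_0$, locally
bounded measurable functions $\ul u,\ol u$ and constants $\delta_u,\delta_v$
satisfy, for all $t\ge0$,
\[
\ul x_0\le x(0)\le\ol x_0,\quad \ul u(t)\le u(t)\le\ol u(t),\quad
\|\ol u(t)-\ul u(t)\|\le\delta_u,\quad \|v(t)\|\le\delta_v .
\]
\end{Assumption}

\begin{Assumption}\label{as:slope}
There are $B\in\R^{n\times m}$, a compact convex set $\J\subset\R^{m\times n}$ and
$\rho\ge0$ such that, for all $x,x'$,
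\[
g(x)-g(x')=BJ(x-x')+w\quad\text{for some } J\in\J \text{ and } \|w\|\le\rho .
\]
\end{Assumption}

\begin{Remark}\label{rm:slope}
Let $\J_\Phi$ be the closed convex hull of the Jacobians $D\Phi(z)$ at the points
where $\Phi$ is differentiable. If $f=0$, the mean value theorem for Lipschitz
maps \citep[Proposition~2.6.5]{Clarke83} gives Assumption~\ref{as:slope} with
$B=B_\Phi$, $\J=\J_\Phi$ and $\rho=0$. One may also use the convex hull $\J_W$ of
the products $W^{[L+1]}D_LW^{[L]}\cdots D_1W^{[1]}$, where the $D_l$ are diagonal
with entries in $[\alpha,\beta]$. A bounded part of $f$ can be placed in $w$, and
any other part is handled by enlarging $B$ and $\J$.
\end{Remark}

The last assumption is used only where it is named.

\begin{Assumption}\label{as:left}
The channel $(A,B,C)$ is left invertible: the rational matrix
$C(\lambda I-A)^{-1}B$ has rank $m$.
\end{Assumption}

For $m=1$ this says only that the transfer function is not identically zero.

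\begin{Definition}\label{df:zero}
Under Assumption~\ref{as:left}, an \emph{invariant zero} is one of the finitely
many $\lambda\in\mathbb C$ at which
\[
\Sigma(\lambda)=\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}
\]
has a nonzero kernel. It is \emph{critical} if $\re\lambda\ge0$. The critical
zeros are \emph{nonresonant} if, for each $\sigma\ge0$, the distinct numbers
$\omega>0$ for which $\sigma+\ii\omega$ is a zero are linearly independent over
$\mathbb Q$.
\end{Definition}

In particular, there is no resonance unless two different conjugate pairs of
critical zeros have the same real part.

\subsection{Problem Formulation}

The total uncertainty is measured by $\delta=\rho+\delta_v+\|B_u\|\delta_u$.

\begin{Definition}\label{df:obs}
A \emph{stable interval observer} for \eqref{plant} is a causal rule that maps $y$
and the known data in Assumption~\ref{as:data} to signals $\ul x,\ol x$ with
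\begin{equation}\label{goal}
\ul x(t)\le x(t)\le\ol x(t),\qquad
\|\ol x(t)-\ul x(t)\|\le K_*\ee^{-\gamma_* t}\|\ol x_0-\ul x_0\|+K_*\delta
\end{equation}
for all $t\ge0$. The constants $K_*,\gamma_*>0$ must not depend on these data or
on the trajectory.
\end{Definition}

Thus the errors $x-\ul x$ and $\ol x-x$ are nonnegative and practically
exponentially stable. They tend to zero when $\delta=0$.

\begin{Problem}\label{pb}
When does \eqref{plant} have a stable interval observer, and how can one be built?
\end{Problem}

If $\rho=0$, the difference of two trajectories with the same input solves
\begin{equation}\label{incl}
\dot e=(A+BJ(t))e,\qquad J(t)\in\J .
\end{equation}
Here and below, $J(\cdot)$ and $w(\cdot)$ are chosen measurable by Filippov's
selection lemma. We consider two conditions.
\begin{itemize}
\item[(D)] Every solution of \eqref{incl} on $[0,\infty)$ with $Ce\equiv0$ tends to
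zero.
\item[(H)] The pair $(A+BJ,C)$ is detectable for every constant $J\in\J$.
\end{itemize}
Clearly (D) implies (H). Condition (D) ranges over all switching patterns of the
slopes, whereas (H) is a Hautus test. Two preparatory lemmas follow, both of a
standard kind.

\begin{Lemma}\label{lm:kron}
Under Assumption~\ref{as:left} there are real matrices $Z\in\R^{k\times k}$, $V$,
$U$, $P$, $G$, possibly with $k=0$, such that the eigenvalues of $Z$ are the
critical zeros,
\begin{gather}
PB=0,\qquad PA=ZP+GC,\label{left}\\
AV+BU=VZ,\qquad CV=0,\qquad PV=I,\label{right}
\end{gather}
and the following hold.
\begin{itemize}
\item[(i)] If $\re\lambda\ge0$, then
$\ker\Sigma(\lambda)=\{(V\xi,U\xi):Z\xi=\lambda\xi\}$.
\item[(ii)] If $\dot e=Ae+B\zeta$ and $Ce=0$ on $[0,\infty)$, with $\zeta$ locally
integrable, then $\eta=Pe$ solves $\dot\eta=Z\eta$, and $(e-V\eta,\zeta-U\eta)$
equals almost everywhere a continuous function that tends to zero.
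\end{itemize}
\end{Lemma}

\begin{proof}
The pencil $\Sigma$ has full column rank as a rational matrix, so its Kronecker
form \citep[Chapter~XII]{Gantmacher59} has no right singular blocks. Hence there
are real invertible $S_1,S_2$ with
\[
S_1\Sigma(\lambda)S_2=\diag\{Z-\lambda I,\ Z_--\lambda I,\ \Sigma_0(\lambda)\},
\]
where $Z$ has its spectrum in the closed right half-plane, $Z_-$ is Hurwitz, and
$\Sigma_0$ consists of infinite and left singular blocks.

Write the first block rows of $S_1$ and $S_2^{-1}$ as $[P\ \ {-G}]$ and
$[P_1\ \ P_2]$. Then $[P\ \ {-G}]\Sigma(\lambda)=(Z-\lambda I)[P_1\ \ P_2]$.
Comparing coefficients gives $P_1=P$, $P_2=0$ and \eqref{left}. The same argument
for the first block column $(V,U)$ of $S_2$ gives the first two identities in
\eqref{right}. The third follows from $S_2^{-1}S_2=I$.

Part (i) holds because the other two blocks are injective for $\re\lambda\ge0$.
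In (ii), the three blocks of $S_2^{-1}(e,\zeta)$ solve the corresponding
equations in the sense of distributions. The first block is $Pe$ and the second
decays. The third vanishes, by back substitution in each block of $\Sigma_0$.
\end{proof}

\begin{Lemma}\label{lm:robust}
Suppose that \textup{(D)} holds. There are $K,\mu_0>0$ such that, for
$0<\mu\le\mu_0$, every solution of $\dot e=(A+BJ(t))e+d(t)$ on $[0,t]$ with
$J(\cdot)$ in $\J$ satisfies
\begin{equation}\label{ioss}
\|e(t)\|\le K\ee^{-\mu t}\|e(0)\|
+K\sup_{0\le\tau\le t}\ee^{-\mu(t-\tau)}\bigl(\|d(\tau)\|+\|Ce(\tau)\|\bigr).
\end{equation}
\end{Lemma}

\begin{proof}
Put $\chi=\|d\|+\|Ce\|$. We claim that there are $T_0\ge1$ and $\epsilon_0>0$ such
that $\|e(0)\|=1$ and $\chi\le\epsilon_0$ on $[0,T_0]$ force $\|e\|\le1/2$
somewhere on $[1,T_0]$. Otherwise there are solutions $e_j$ on $[0,j]$ with
$\|e_j(0)\|=1$, $\chi_j\le1/j$ and $\|e_j\|>1/2$ on $[1,j]$. They are bounded and
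equicontinuous on compact intervals. Along a subsequence, $e_j$ converges locally
uniformly and $J_j$ converges weak-$*$ on compact intervals. The limit of $J_j$
takes values in $\J$, because $\J$ is closed and convex. Passing to the limit in
the integral equation gives a solution of \eqref{incl} with $Ce\equiv0$ and
$\|e\|\ge1/2$ on $[1,\infty)$. This contradicts (D).

Now let $\tau+T_0\le t$, and let $\chi^*$ be the supremum of $\chi$ on
$[\tau,\tau+T_0]$. There is $\tau'\in[\tau+1,\tau+T_0]$ with
\[
\|e(\tau')\|\le\tfrac12\|e(\tau)\|+K_0\chi^*,
\]
where $K_0$ is a fixed constant. This follows from the claim by scaling if
$\chi^*<\epsilon_0\|e(\tau)\|$, and from Gronwall's inequality with $\tau'=\tau+1$
otherwise. Define $\mu_0$ by $\ee^{\mu_0T_0}=3/2$, and put
$E(\tau)=\ee^{\mu\tau}\|e(\tau)\|$ and
$\Xi=\sup_{\tau\le t}\ee^{\mu\tau}\chi(\tau)$. Then
$E(\tau')\le\frac34E(\tau)+\frac32K_0\Xi$. Iterating from $0$, we reach a time
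within $T_0$ of $t$ at which $E\le E(0)+6K_0\Xi$. Gronwall's inequality on the
remaining interval proves \eqref{ioss}.
\end{proof}

\section{Observer-Based Safety Monitoring Design}

We first reduce (D) to (H). We then construct an observer from (D), and finally
show that (D) is necessary.

\subsection{Slope Constraints on the Zero Dynamics}

By Lemma~\ref{lm:kron}(ii), an error that stays invisible at the output follows a
fixed linear system, whatever the slopes do. The slopes decide only whether the
nonlinearity can supply the input $U\eta$ that this motion requires. The
shortfall is
\[
h(\eta)=\min_{J\in\J}\|(JV-U)\eta\|,\qquad \eta\in\R^k .
\]
The function $h$ is Lipschitz, and $h(s\eta)=|s|h(\eta)$ for real $s$. A
\emph{mode} is a function
\begin{equation}\label{mode}
p(t)=\xi_0+\sum_{j=1}^{\nu}\re\bigl(\ee^{\ii\omega_jt}\xi_j\bigr),
\qquad p\not\equiv0,
\end{equation}
where, for one $\sigma\ge0$, the vector $\xi_0\in\R^k$ satisfies
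$Z\xi_0=\sigma\xi_0$, the $\omega_j>0$ are distinct, and $\xi_j\neq0$ satisfies
$Z\xi_j=(\sigma+\ii\omega_j)\xi_j$ for $j\ge1$. We allow $\xi_0=0$ or $\nu=0$. The
third condition is:
\begin{itemize}
\item[(Z)] For every mode $p$ there is a time $t$ with $h(p(t))>0$.
\end{itemize}

\begin{Theorem}\label{th:zero}
Let Assumptions~\ref{as:slope} and~\ref{as:left} hold. Then \textup{(D)} is
equivalent to \textup{(Z)}, and \textup{(H)} is equivalent to
\begin{equation}\label{test}
(JV-U)\xi\ne0\quad\text{for every $J\in\J$ and every complex eigenvector $\xi$ of $Z$.}
\end{equation}
All these conditions are equivalent in each of the following cases:
\begin{itemize}
\item[(a)] all critical zeros are real, which includes the case that there are none;
\item[(b)] $m=1$ and the critical zeros are nonresonant.
\end{itemize}
\end{Theorem}

\begin{proof}
The pair $(A+BJ,C)$ is undetectable exactly when $(x,Jx)\in\ker\Sigma(\lambda)$
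for some $x\ne0$ and $\re\lambda\ge0$. So Lemma~\ref{lm:kron}(i) shows that (H) is
equivalent to \eqref{test}.

Every mode is recurrent. Indeed, by Dirichlet's approximation theorem there are
$t_l\to\infty$ with $\ee^{\ii\omega_jt_l}\to1$ for all $j$, and then
$p(t+t_l)\to p(t)$.

Suppose that (Z) fails for a mode $p$. Then $\eta=\ee^{\sigma t}p$ solves
$\dot\eta=Z\eta$, and there is a measurable $J(t)\in\J$ with $J(t)V\eta=U\eta$.
By \eqref{right}, $e=V\eta$ solves \eqref{incl} and $Ce\equiv0$. Recurrence shows
that $Pe=\eta$ does not tend to zero, so (D) fails.

Conversely, let $e$ violate (D), and apply Lemma~\ref{lm:kron}(ii) with
$\zeta=J(t)e$. Then $\eta=Pe$ is a nonzero solution of $\dot\eta=Z\eta$. The
identity
\[
(J(t)V-U)\eta=(\zeta-U\eta)-J(t)(e-V\eta)
\]
and the continuity of $h\circ\eta$ give $h(\eta(t))\to0$. In the Jordan expansion
of $\eta$, let $\sigma\ge0$ be the largest real part that occurs, and let
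$t^{\kappa}$ be the highest power that occurs with it. The nonzero coefficients of
these leading terms are eigenvectors. Therefore
\[
\eta(t)=t^{\kappa}\ee^{\sigma t}\bigl(p(t)+o(1)\bigr)
\]
for a mode $p$. Since $t^\kappa\ee^{\sigma t}\ge1$ for $t\ge1$, we get
$h(p(t))\to0$. Recurrence gives $h\circ p\equiv0$, so (Z) fails.

It remains to derive (Z) from \eqref{test}. In case (a), a mode is a constant
eigenvector $\xi_0$, and $h(\xi_0)>0$ by \eqref{test} and compactness.

In case (b), take a mode \eqref{mode}. We may assume $\nu\ge1$, since constant
modes have just been treated. Consider the compact convex sets
\[
\mathcal S_j=\{(JV-U)\xi_j:J\in\J\}\subset\mathbb C,\qquad 0\le j\le\nu .
\]
The set $\mathcal S_0$ is $\{0\}$ or a real interval that avoids $0$. Replacing
$p$ by $-p$ if necessary, we have $\mathcal S_0\subset[0,\infty)$. For $j\ge1$,
\eqref{test} gives $0\notin\mathcal S_j$. Separation in the plane yields angles
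$\theta_j$ and a constant $c>0$ with $\re(\ee^{\ii\theta_j}z)\ge2c$ for all
$z\in\mathcal S_j$. The $\omega_j$ are rationally independent, so by Kronecker's
theorem the points $(\ee^{\ii\omega_1t},\dots,\ee^{\ii\omega_\nu t})$, $t\ge0$, are
dense in the torus. Hence there is one time $t$ with
$\re(\ee^{\ii\omega_jt}z)\ge c$ for all $j\ge1$ and $z\in\mathcal S_j$. At that
time $(JV-U)p(t)\ge\nu c$ for every $J\in\J$, and so $h(p(t))>0$.
\end{proof}

\begin{Remark}
For one hidden layer, $\J=\J_W$ and simple critical zeros, \eqref{test} asks that
one linear program per zero be infeasible, namely
\[
W^{[2]}\diag(d)W^{[1]}V\xi=U\xi,\qquad \alpha\mathbf 1\le d\le\beta\mathbf 1 .
\]
For deeper networks, only directional derivatives along the real and imaginary
parts of $V\xi$ enter the test. We do not claim that their exact range is easy to
compute. Any compact convex outer bound on $\J$ gives a sufficient test.
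\end{Remark}

\subsection{Design of Interval Observer}

In this subsection $P\in\R^{k\times n}$, $Z$ and $G$ may be any matrices that
satisfy \eqref{left}. The empty choice $k=0$ is always allowed. By \eqref{left},
the vector $Px$ can be predicted from its initial value and the known signals, up
to an error caused by the bounded uncertainties. We try several initial values
and use each prediction as an extra sensor.

Put $\bar C=[C^T\ \ P^T]^T$, and consider the LMI in $Q$ and $Y$
\begin{equation}\label{lmi}
Q\succ0,\qquad \operatorname{He}\bigl(Q(A+BJ)-Y\bar C\bigr)\prec0
\quad\text{for all }J\in\J .
\end{equation}
Scale a solution so that $Q\succeq I$, and put $[L_y\ \ L_\eta]=Q^{-1}Y$. By
compactness there is $\gamma>0$ with
\begin{equation}\label{decay}
e^TQ(A+BJ-L_yC-L_\eta P)e\le-\gamma\|e\|_Q^2\qquad(e\in\R^n,\ J\in\J).
\end{equation}
Let $\hat u=(\ul u+\ol u)/2$ and
$\vartheta=\|G\|+\|P\|+\|Q\|^{1/2}(1+\|L_y\|+\|L_\eta\|)$. Fix $T,\epsilon>0$ and
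an $\epsilon$-net $a_1,\dots,a_N$ of $\{Pe:\|e\|_Q\le1\}$. The usual volume
argument allows $N\le(1+2\|P\|/\epsilon)^k$.

At each time $t_j=jT$ the observer holds a center $c_j$ and a radius $r_j$,
beginning with
\[
c_0=\tfrac12(\ul x_0+\ol x_0),\qquad r_0=\tfrac12\|Q\|^{1/2}\|\ol x_0-\ul x_0\|.
\]
On $[t_j,t_{j+1})$ it runs the $N$ copies
\begin{equation}\label{copies}
\begin{aligned}
\dot\eta_i&=Z\eta_i+Gy+P\bigl(g(0)+B_u\hat u\bigr),
&\eta_i(t_j)&=Pc_j+r_ja_i,\\
\dot{\hat x}_i&=A\hat x_i+g(\hat x_i)+B_u\hat u+L_y(y-C\hat x_i)
+L_\eta(\eta_i-P\hat x_i),\quad&\hat x_i(t_j)&=c_j,
\end{aligned}
\end{equation}
together with the positive system
\begin{equation}\label{radii}
\dot q=\|Z\|q+\vartheta\delta,\qquad \dot r=-\gamma r+\vartheta(q+\delta),\qquad
q(t_j)=\epsilon r_j,\quad r(t_j)=r_j .
\end{equation}
Let $\I(t)$ be the set of copies that have satisfied
\begin{equation}\label{keep}
\|y-C\hat x_i\|\le\|C\|r+\delta,\qquad \|\eta_i-P\hat x_i\|\le\|P\|r+q
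\end{equation}
throughout $[t_j,t]$. The output is
\begin{equation}\label{out}
\ul x(t)=\min_{i\in\I(t)}\hat x_i(t)-r(t)\mathbf 1,\qquad
\ol x(t)=\max_{i\in\I(t)}\hat x_i(t)+r(t)\mathbf 1 .
\end{equation}
At the end of the window, let $i_0$ be the first surviving index and set
\begin{equation}\label{reset}
c_{j+1}=\hat x_{i_0},\qquad r_{j+1}=r+\max_{i\in\I}\|\hat x_i-\hat x_{i_0}\|_Q,
\end{equation}
where the right-hand sides are left limits at $t_{j+1}$. When $k=0$ we take $N=1$
and $q\equiv0$, and omit $\eta_1$. Then \eqref{reset} changes nothing, and the
monitor is one Luenberger observer with a scalar radius.

\begin{Theorem}\label{th:design}
Let Assumptions~\ref{as:data} and~\ref{as:slope} hold, together with \eqref{left}
and \eqref{lmi}. For all $T,\epsilon>0$, the set $\I(t)$ is nonempty and
$\ul x(t)\le x(t)\le\ol x(t)$ for all $t\ge0$. If \textup{(D)} holds, then
\eqref{copies}--\eqref{reset} is a stable interval observer whenever $T$ is large
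enough and $\epsilon$ is small enough for that $T$. For $k=0$, \textup{(D)}
follows from \eqref{lmi}.
\end{Theorem}

\begin{proof}
Put $e_i=x-\hat x_i$ and $\tilde\eta_i=Px-\eta_i$. By Assumption~\ref{as:slope}
and \eqref{left},
\begin{align}
\dot{\tilde\eta}_i&=Z\tilde\eta_i-Gv+P\bigl(w_0+B_u(u-\hat u)\bigr),\label{err1}\\
\dot e_i&=(A+BJ_i(t))e_i+w_i+B_u(u-\hat u)-L_y(y-C\hat x_i)
-L_\eta(\eta_i-P\hat x_i),\label{err2}
\end{align}
where $J_i(t)\in\J$ and $\|w_0\|,\|w_i\|\le\rho$. The residuals are
\begin{equation}\label{res}
y-C\hat x_i=Ce_i+v,\qquad \eta_i-P\hat x_i=Pe_i-\tilde\eta_i .
\end{equation}

\emph{Enclosure.} Suppose that $\|x(t_j)-c_j\|_Q\le r_j$, which is true for $j=0$.
By the choice of the net, some index $i$ has
$\|\tilde\eta_i(t_j)\|\le\epsilon r_j$. Comparing \eqref{err1} with \eqref{radii}
gives $\|\tilde\eta_i\|\le q$ on the window. Substituting \eqref{res} in
\eqref{err2} and using \eqref{decay}, we obtain
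\[
\frac{d}{dt}\|e_i\|_Q\le-\gamma\|e_i\|_Q+\vartheta(q+\delta).
\]
Hence $\|e_i\|\le\|e_i\|_Q\le r$. By \eqref{res}, this copy satisfies \eqref{keep}
on the whole window. Thus \eqref{out} encloses $x$, and \eqref{reset} gives
$\|x(t_{j+1})-c_{j+1}\|_Q\le r_{j+1}$. Induction on $j$ proves the first assertion.

\emph{Width.} Below, $K_1$ denotes constants independent of $T$ and $\epsilon$,
while $K_T$ denotes constants that may depend on $T$ but not on $\epsilon$. Neither
depends on $j$, the data or the trajectory. With $\tau=t-t_j\in[0,T)$,
\eqref{radii} gives
\[
r+q+\delta\le\ee^{-\gamma\tau}r_j+K_T(\epsilon r_j+\delta).
\]
Take any $i\in\I(t)$, and write \eqref{err2} as $\dot e_i=(A+BJ_i)e_i+d_i$. By
\eqref{keep} and \eqref{res},
\[
\|d_i\|+\|Ce_i\|\le K_1(r+q+\delta)\quad\text{on }[t_j,t].
\]
Also $\|e_i(t_j)\|\le r_j$. Lemma~\ref{lm:robust} with $\mu=\min\{\mu_0,\gamma\}$
therefore yields
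\begin{equation}\label{key}
r(t)+\max_{i\in\I(t)}\|e_i(t)\|_Q
\le K_1\ee^{-\mu\tau}r_j+K_T(\epsilon r_j+\delta).
\end{equation}
Each entry of $\ol x(t)-\ul x(t)$ is at most twice the left side of \eqref{key}.
The radius $r_{j+1}$ is at most twice its limit as $\tau\uparrow T$. Choose $T$
with $2K_1\ee^{-\mu T}\le1/4$, and then $\epsilon$ with $2K_T\epsilon\le1/4$. It
follows that $r_{j+1}\le r_j/2+2K_T\delta$, so $r_j\le2^{-j}r_0+4K_T\delta$.
Inserting this bound in \eqref{key} proves \eqref{goal} with $\gamma_*=(\ln2)/T$.

Finally, if $k=0$, then \eqref{decay} makes $\|e\|_Q$ decay exponentially along
every solution of \eqref{incl} with $Ce\equiv0$.
\end{proof}

\begin{Remark}
The admissible $T$ and $\epsilon$ depend on constants obtained by compactness, and
we give no numerical estimate of them. The enclosure does not depend on those
constants. A poor choice can make the interval wide, but it still contains the
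state.
\end{Remark}

For a left-invertible channel, \eqref{lmi} places no restriction on the network.

\begin{Lemma}\label{lm:lmi}
Let Assumption~\ref{as:left} hold, and take $P$ and $k$ from Lemma~\ref{lm:kron}.
\begin{itemize}
\item[(i)] With this $P$, \eqref{lmi} is feasible for every compact convex $\J$.
\item[(ii)] If $k\le1$ and \textup{(H)} holds, then \eqref{lmi} is also feasible
with $\bar C=C$.
\end{itemize}
\end{Lemma}

\begin{proof}
Consider the compact convex hull of the pairs
\[
\Bigl(\operatorname{He}\bigl((A+BJ)zz^T\bigr),\ \bar Czz^T\Bigr),
\qquad \|z\|=1,\quad J\in\J .
\]
If it misses the closed convex cone $\{(S,0):S\succeq0\}$, strict separation gives
$Q\succeq0$ and $Y$ that satisfy the second inequality in \eqref{lmi} with a
uniform margin. Adding a small multiple of $I$ to $Q$ then solves \eqref{lmi}.

So if \eqref{lmi} is infeasible, there are finitely many vectors $z_j$ and matrices
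$J_j\in\J$ with
\[
X=\sum_jz_jz_j^T\ne0,\qquad \bar CX=0,\qquad
\operatorname{He}\Bigl(AX+B\sum_jJ_jz_jz_j^T\Bigr)\succeq0 .
\]
The matrix $\sum_jJ_jz_jz_j^T$ vanishes on $\ker X$, so it equals $FX$ for some
$F$. Put $A_F=A+BF$ and $S=\operatorname{He}(A_FX)\succeq0$. For $z\in\ker X$ we
have $z^TSz=0$, hence $0=Sz=XA_F^Tz$. Thus $\im X$ is invariant under $A_F$. Write
$X=HH^T$ with $H$ of full column rank. Then
\[
A_FH=H\Theta,\qquad \Theta+\Theta^T\succeq0,\qquad \bar CH=0
\]
for some $\Theta$. For $\xi\ne0$, the function $e=H\ee^{\Theta t}\xi$ solves
$\dot e=Ae+BFe$ with $Ce=0$, and it does not tend to zero.
Lemma~\ref{lm:kron}(ii) forces $PH\xi\ne0$. Therefore $PH$ is injective.

In case (i) this contradicts $\bar CH=0$. In case (ii), $H$ must be a single
column. Then $z_j=s_jH$ with $\sum_js_j^2=1$, and $FH=JH$ for
$J=\sum_js_j^2J_j\in\J$. So $H$ is an unobservable eigenvector of $A+BJ$ with
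eigenvalue $\Theta\ge0$, contrary to (H).
\end{proof}

\begin{Remark}
Let $\ell>0$ bound $\|J\|$ on $\J$. Apply Lemma~\ref{lm:lmi}(i) to the ball of
radius $\ell$, and then apply the S-lemma to the quadratic constraint
$\|Je\|^2\le\ell^2\|e\|^2$. After scaling, this shows that the single LMI
\begin{equation}\label{single}
Q\succ0,\qquad
\begin{bmatrix}\operatorname{He}(QA-Y\bar C)+\ell^2I&QB\\ B^TQ&-I\end{bmatrix}\prec0
\end{equation}
is feasible for every $\ell$. Its solutions satisfy \eqref{lmi}, and its size
$n+m$ does not depend on the number of neurons.
\end{Remark}

\subsection{Existence of Interval Observers}

The next lemma concerns one fixed network. Its proof uses a known input to drive
the plant through the regions where the required slopes occur.

\begin{Lemma}\label{lm:nec}
Suppose that
\begin{equation}\label{conv}
f=0,\quad (B,\J,\rho)=(B_\Phi,\J_\Phi,0),\quad \im B_\Phi\subset\im B_u,\quad
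(A,B_u)\text{ is controllable.}
\end{equation}
If \eqref{plant} has a stable interval observer, then \textup{(D)} holds.
\end{Lemma}

\begin{proof}
Let $e$ solve \eqref{incl} with $Ce\equiv0$, and fix $T,\epsilon>0$. On $[0,T]$,
approximate $J(\cdot)$ in $L^1$ by a step function whose values are convex
combinations of Jacobians. Then replace each combination by rapid switching among
its terms. This shows that $J(\cdot)$ is a weak-$*$ limit of functions
$D\Phi(z(\cdot))$, where $z$ is a step function whose values are points of
differentiability. As in Lemma~\ref{lm:robust}, the corresponding solutions
converge uniformly. We may therefore fix $z$ so that the solution of
\[
\dot e^\circ=\bigl(A+BD\Phi(z(t))\bigr)e^\circ,\qquad e^\circ(0)=e(0),
\]
stays within $\epsilon$ of $e$ on $[0,T]$.

There are trajectories of \eqref{plant}, each with a bounded input, that converge
to $z$ in measure on $[0,T]$. To construct them, divide the steps of $z$ into
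intervals of length at most $\theta$. During the first fraction $\theta$ of each
interval, steer $\dot x=Ax+B_uu$ to the current value of $z$. Use zero input for
the rest of the interval, where then $\|x-z\|=O(\theta)$. Since
$\im B_\Phi\subset\im B_u$, a bounded change of input cancels $B_\Phi\Phi(x)$ and
makes $x$ a trajectory of \eqref{plant}. Now let $\theta\to0$.

Given such an $x$ and $s>0$, let $x^s$ be the trajectory with the same input that
starts at $x(0)+se(0)$. The function $e^s=(x^s-x)/s$ solves
\[
\dot e^s=Ae^s+B\Delta_s(x,e^s),\qquad
\Delta_s(x,\xi)=\bigl(\Phi(x+s\xi)-\Phi(x)\bigr)/s .
\]
The map $\Delta_s$ vanishes at $\xi=0$ and is Lipschitz in $\xi$, uniformly in $s$
and $x$. Gronwall's inequality gives
\[
\sup_{[0,T]}\|e^s-e^\circ\|\le
K_T\int_0^T\bigl\|\Delta_s(x(t),e^\circ(t))-D\Phi(z(t))e^\circ(t)\bigr\|\,dt,
\]
with $K_T$ independent of $s$ and $x$. With $z$ in place of $x$, the integral
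tends to zero as $s\to0$, by differentiability and dominated convergence. For
fixed $s$, it is continuous in $x$ under convergence in measure, because the
integrand is bounded. Choosing first $s$ and then $x$, we obtain
$\|e^s-e\|\le2\epsilon$ on $[0,T]$.

Give the observer $\ul u=\ol u=u$, $\delta_u=0$, $\delta_v=2s\epsilon\|C\|$, the
signal $y=Cx$, and the smallest initial box that contains $x(0)$ and $x^s(0)$.
Since $Ce\equiv0$, both trajectories are consistent with these data on $[0,T]$.
By causality, both lie in the output interval at time $T$. Hence \eqref{goal}
gives
\[
s\bigl(\|e(T)\|-2\epsilon\bigr)\le
K_*\ee^{-\gamma_*T}s\|e(0)\|+2K_*s\epsilon\|C\| .
\]
Divide by $s$ and let $\epsilon\to0$. Then
$\|e(T)\|\le K_*\ee^{-\gamma_*T}\|e(0)\|$ for every $T$, which proves (D).
\end{proof}

We can now state the main result on Problem~\ref{pb}.

\begin{Theorem}\label{th:main}
Let Assumptions~\ref{as:data}--\ref{as:left} hold. Suppose that all critical zeros
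are real, or that $m=1$ and the critical zeros are nonresonant.
\begin{itemize}
\item[(i)] If $(A+BJ,C)$ is detectable for every constant $J\in\J$, then
\eqref{plant} has a stable interval observer of the form
\eqref{copies}--\eqref{reset}. One Luenberger copy without resets suffices if
there is at most one critical zero, counted with multiplicity.
\item[(ii)] Under \eqref{conv}, this detectability condition is also necessary for
the existence of a stable interval observer of any form.
\end{itemize}
Without the hypothesis on the zeros, both assertions hold with \textup{(Z)} in
place of the detectability condition.
\end{Theorem}

\begin{proof}
In each case Theorem~\ref{th:zero} identifies the stated condition with (D).
Lemma~\ref{lm:lmi}(i) and Theorem~\ref{th:design} then give the observer. If there
is at most one critical zero, Lemma~\ref{lm:lmi}(ii) allows
Theorem~\ref{th:design} to be used with $P$ empty. Part (ii) is
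Lemma~\ref{lm:nec}.
\end{proof}

\begin{Remark}
Part (ii) uses robustness to measurement noise. A weaker converse needs neither
noise nor \eqref{conv}. If (H) fails at $J$, the plant with $g(x)=BJx$ satisfies
Assumption~\ref{as:slope} and has nondecaying trajectories of arbitrary amplitude
with zero input and zero output. These exclude \eqref{goal}. So no test that sees
the nonlinearity only through $(B,\J)$ can ask for less than (H).
\end{Remark}

\subsection{Comparison with the Quadratic Constraint Design}

We recall the relevant hypotheses of \citet[Theorem~2]{Wang24}. There
$B_\Phi\ge0$ and $0\le\alpha\le\beta$. For $\ul x\le x\le\ol x$, bounding functions
satisfy
\begin{align*}
0\le f(x)-\ul f(\ul x,\ol x)&\le\ul a_1(x-\ul x)+\ul a_2(\ol x-x)+\ul\rho,\\
0\le\ol f(\ul x,\ol x)-f(x)&\le\ol a_1(x-\ul x)+\ol a_2(\ol x-x)+\ol\rho,
\end{align*}
with nonnegative scalars $\ul a_i,\ol a_i$ and nonnegative vectors
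$\ul\rho,\ol\rho$. Put $k_1=3\max_i(\ul a_i^2+\ol a_i^2)$ and
$W^\pm=\max\{\pm W,0\}$, and define
\[
\tilde E=\diag\{A-\ul LC,A-\ol LC\},\qquad \tilde B=\diag\{B_\Phi,B_\Phi\},\qquad
\tilde W=\begin{bmatrix}W^+&W^-\\ W^-&W^+\end{bmatrix}.
\]
The linear inequality of that theorem makes $\tilde E$ Metzler. After a Schur
complement and the omission of a positive semidefinite term, its LMI gives a
diagonal $\tilde Q\succ0$ with
\begin{equation}\label{wang}
\tilde e^T\bigl(\operatorname{He}(\tilde Q\tilde E)+k_1I+\tilde Q^2
+\tilde Q\tilde B\tilde B^T\tilde Q\bigr)\tilde e
+\|\tilde W^{[L+1]}\xi^{[L]}\|^2+\Pi<0
\end{equation}
for all nonzero $(\tilde e,\xi^{[1]},\dots,\xi^{[L]})$. Here $\xi^{[0]}=\tilde e$,
and $\Pi$ is a weighted sum of products of corresponding entries of
$\xi^{[l]}-\alpha\tilde W^{[l]}\xi^{[l-1]}$ and
$\beta\tilde W^{[l]}\xi^{[l-1]}-\xi^{[l]}$.

\begin{Proposition}\label{pr:wang}
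Under the hypotheses of \citet[Theorem~2]{Wang24}, Assumption~\ref{as:slope} and
\eqref{lmi} hold with $B=I$, a suitable $\J$, $\rho=\|\ul\rho+\ol\rho\|$ and $P$
empty. Hence Theorem~\ref{th:design} gives a stable interval observer.
\end{Proposition}

\begin{proof}
Let $a_f=\ul a_2+\ol a_2$, so that $a_f^2\le k_1$. Adding the two bounds on $f$ at
$x=\ul x$ gives $\ol f-\ul f\le a_f(\ol x-\ul x)+\ul\rho+\ol\rho$. Applied to the
smallest box containing $x$ and $x'$, this yields
$|f(x)-f(x')|\le a_f|x-x'|+\ul\rho+\ol\rho$. Also
$|\Phi(x)-\Phi(x')|\le R|x-x'|$ with $R=\beta^L|W^{[L+1]}|\cdots|W^{[1]}|$. Thus
Assumption~\ref{as:slope} holds with
\[
\J=\{J:|J|\le a_fI+B_\Phi R\}.
\]

Set $\xi^{[l]}=\beta\tilde W^{[l]}\xi^{[l-1]}$ in \eqref{wang}. Then $\Pi=0$ and
$\tilde W^{[L+1]}\xi^{[L]}=\tilde R\tilde e$, where
$\tilde R=\beta^L\tilde W^{[L+1]}\cdots\tilde W^{[1]}$. We have
\[
k_1I+\tilde Q^2\succeq2a_f\tilde Q,\qquad
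\tilde Q\tilde B\tilde B^T\tilde Q+\tilde R^T\tilde R
\succeq\operatorname{He}(\tilde Q\tilde B\tilde R).
\]
So the Metzler matrix $\tilde M=\tilde E+a_fI+\tilde B\tilde R$ is Hurwitz. For a
Metzler matrix $M$, being Hurwitz is equivalent to $Mp<0$ for some $p>0$, and to
$\operatorname{He}(QM)\prec0$ for some diagonal $Q\succ0$
\citep[Chapter~6]{Berman94}.

Take a positive vector $(\ul p,\ol p)$ that $\tilde M$ maps to a negative one, and
let $p=\min\{\ul p,\ol p\}$. Form $L_0$ by taking row $i$ from $\ul L$ if
$p_i=\ul p_i$, and from $\ol L$ otherwise. Replacing $(\ul p,\ol p)$ by $(p,p)$
does not increase the selected entries of the product with $\tilde M$, because
$\tilde M$ is Metzler. Since $\tilde R$ maps $(p,p)$ to $(Rp,Rp)$, the matrix
$M=A-L_0C+a_fI+B_\Phi R$ satisfies $Mp<0$. Both $M$ and $A-L_0C$ are Metzler.
With a diagonal $Q$ for $M$ as above,
\[
e^TQ(A-L_0C+J)e\le|e|^TQM|e|<0\qquad(e\ne0,\ J\in\J).
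\]
This is \eqref{lmi} with $Y=QL_0$.
\end{proof}

The observer obtained in this way solves the same monitoring problem as that of
\citet{Wang24}, but it has a different form and uses no auxiliary networks. The
next examples show how far Theorem~\ref{th:main} goes beyond such LMIs, and where
(H) stops being sufficient. They have the form
\begin{equation}\label{family}
\dot\eta=Z\eta+u_1,\qquad \dot\zeta=\Phi(\eta)+u_2,\qquad y=\zeta+v,
\end{equation}
and we write $\Omega=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.
Each $\Phi$ below is a ReLU network with one hidden layer, because $s$ and $|s|$
are linear combinations of $\max\{s,0\}$ and $\max\{-s,0\}$.

\begin{Proposition}\label{pr:ex}
Take $\J=\J_\Phi$ in \eqref{family}.
\begin{itemize}
\item[(i)] Let $Z=I+\Omega$ and $\Phi=\eta_1+\kappa|\eta_2|$. A stable interval
observer exists for every $\kappa\ge0$. For $\kappa\ge1$, however, no norm is
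nonincreasing along all solution arcs of \eqref{incl} on which $Ce=0$.
\item[(ii)] Let $Z=\diag\{\Omega,2\Omega\}$ and
$\Phi=\eta_1+\eta_3+4|\eta_2|+4|\eta_4|$. Then $m=1$ and \textup{(H)} holds, but no
stable interval observer exists.
\item[(iii)] Let $Z=\Omega$ and $\Phi=\eta+\kappa\sum_{j=1}^3|z_j^T\eta|\,\Omega z_j$,
where $z_1=(1,0)^T$, $z_2=(0,1)^T$ and $z_3=(1,1)^T$. Then $m=2$, the zeros are
nonresonant and \textup{(H)} holds, but for large $\kappa$ no stable interval
observer exists.
\end{itemize}
\end{Proposition}

\begin{proof}
In \eqref{family} the transfer matrix is $I/\lambda$, and \eqref{conv} holds. The
critical zeros are the eigenvalues of $Z$, with $V=[I\ \ 0]^T$ and $U=0$. We
identify $J$ with $JV$. The eigenvectors of $\Omega$ are the multiples of
$(1,\mp\ii)^T$.

(i) Here $J=(1,d)$ with $|d|\le\kappa$, and $J(1,\mp\ii)^T=1\mp\ii d\ne0$. So
Theorem~\ref{th:main}(i) applies. For $\kappa\ge1$ consider
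\[
e(t)=\ee^{t}\bigl(\cos(t+\pi/4),\ \sin(t+\pi/4),\ 0\bigr)^T,\qquad0\le t\le\pi/2 .
\]
Since $|e_1|\le|e_2|$, this arc solves \eqref{incl} with $d=-e_1/e_2$, and $Ce=0$.
Moreover
\[
e(0)=\sqrt2\,\ee^{-\pi/4}e(\pi/4)-\ee^{-\pi/2}e(\pi/2),\qquad
\sqrt2\,\ee^{-\pi/4}+\ee^{-\pi/2}<0.86 .
\]
A norm that is nonincreasing on the arc would violate the triangle inequality.

(ii) Here $J=(1,d_1,1,d_2)$ with $|d_1|,|d_2|\le4$, and \eqref{test} holds as in
(i). Take the mode $p(t)=(\cos t,\sin t,-\sin2t,\cos2t)^T$. If $|\sin t|\le1/2$,
then $\cos2t\ge1/2$. Hence $|p_1+p_3|\le2\le4(|p_2|+|p_4|)$ for all $t$. So
$h\circ p\equiv0$ and (Z) fails. Theorem~\ref{th:main} excludes an observer.

(iii) Every $J\in\J$ has the form $I+\kappa\sum_jd_j\Omega z_jz_j^T$, so its trace
is $2$. A nonzero real $2\times2$ matrix does not annihilate $(1,\mp\ii)^T$, and
\eqref{test} follows. The sign patterns $d=\pm(1,1,1)$, $\pm(1,-1,1)$ and
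$\pm(1,-1,-1)$ occur among the Jacobians, and their convex hull is a neighborhood
of $0$ in $\R^3$. For each unit vector $\eta$, at least two of the numbers
$z_j^T\eta$ are nonzero. So $d\mapsto\sum_jd_j(z_j^T\eta)\Omega z_j$ is onto
$\R^2$, and by compactness it has a right inverse bounded uniformly in $\eta$. For
large $\kappa$ it follows that $h\equiv0$, so (Z) fails again.
\end{proof}

Part (i) excludes every design that certifies the decay of a fixed norm on such
arcs, whether the norm is quadratic or polyhedral. In particular, it excludes
\eqref{lmi} with $P$ empty and, by Proposition~\ref{pr:wang}, the LMIs of
\citet{Wang24}. It also shows that the bound $k\le1$ in Lemma~\ref{lm:lmi}(ii) is
sharp.

\section{Application to Lateral Vehicle Control Systems}

We apply the test, by direct calculation, to the bicycle model used by
\citet{Wang24}. The state is $x=(e_1,\dot e_1,e_2,\dot e_2)^T$, where $e_1$ is the
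lane offset and $e_2$ the yaw error. The scalar $\Phi(x)$ is the steering angle,
$f=0$, and $B_u$ is invertible, so \eqref{conv} applies. The matrices are
\[
A=\begin{bmatrix}
0&1&0&0\\
0&-\frac{c_f+c_r}{m_vV_x}&\frac{c_f+c_r}{m_v}&\frac{c_rl_r-c_fl_f}{m_vV_x}\\
0&0&0&1\\
0&\frac{c_rl_r-c_fl_f}{I_zV_x}&\frac{c_fl_f-c_rl_r}{I_z}&
-\frac{c_fl_f^2+c_rl_r^2}{I_zV_x}
\end{bmatrix},\qquad
B_\Phi=\begin{bmatrix}0\\ \frac{c_f}{m_v}\\ 0\\ \frac{c_fl_f}{I_z}\end{bmatrix}.
\]
In SI units, $m_v=1573$, $I_z=2873$, $l_f=1.1$, $l_r=1.58$, $V_x=30$, and the axle
cornering stiffnesses are $c_f=c_r=160000$.

The design in \citet{Wang24} uses four independent measurements. We use one,
either $e_1$ or $e_2$. In both cases $CAB_\Phi\ne0$, so Assumption~\ref{as:left}
holds. In both cases the gain leaves a zero diagonal entry of $A$ unchanged, while
a Metzler Hurwitz matrix has a negative diagonal. The LMIs of \citet{Wang24} are
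therefore infeasible for these sensors, whatever the network.

Suppose first that the lane offset is measured. Setting $e_1\equiv0$ and
eliminating the steering angle between the second and fourth equations gives the
zero polynomial
\[
\lambda^2+\frac{c_rl_r(l_f+l_r)}{I_zV_x}\,\lambda+\frac{c_r(l_f+l_r)}{I_z}.
\]
It is Hurwitz for all positive parameters, and its roots here are about
$-3.93\pm11.57\ii$. There is no critical zero, so \eqref{test} is vacuous. Every
Lipschitz steering network, saturated or not, thus admits a stable interval
observer with five states: one copy of the plant and one radius. The gain comes
from \eqref{single}, whose block matrix is $5\times5$.

Suppose next that the yaw error is measured. The same elimination gives the zeros
\[
0\qquad\text{and}\qquad-\frac{c_r(l_f+l_r)}{m_vl_fV_x}\approx-8.26 .
\]
The critical zero has $V=(1,0,0,0)^T$ and $U=0$. By Theorem~\ref{th:main}, a stable
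interval observer exists if and only if $\partial\Phi/\partial e_1$ has one sign
and is bounded away from zero on the points where $\Phi$ is differentiable. The
pair $(A,C)$ is not detectable in this case, and the lane offset is seen only
through the response of the controller. A saturated controller fails the test.

\section{Conclusions}

For a left-invertible channel with real critical zeros, or with one input and
nonresonant critical zeros, detectability at frozen slopes is enough for run-time
safety monitoring. Under \eqref{conv} it is also necessary for the given network.
The observer is a bank of Luenberger copies indexed by a grid whose dimension is
the number of critical zeros, and one copy suffices when that number is at most
one. For channels that are not left invertible, Theorem~\ref{th:design} gives only
a sufficient condition. An exact test in that case, and explicit bounds on the
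window length and grid size, are left open.

\end{document}
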